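# Convex bodies stable under dual averaging and fixed point sets of φ-nonexpansive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which closed convex sets contain the dual averages $J^{-1}(\alpha Jx+(1-\alpha)Jy)$ of their points, where $J$ is the normalized duality mapping. In a uniformly convex and uniformly smooth Banach space, we prove that a closed convex set with the origin in its interior has this property if and only if it is the fixed point set of a $\varphi$-nonexpansive self-mapping of the space. It is then also the range of a $\varphi$-nonexpansive retraction. We next consider $L_p$ over an atomless $\sigma$-finite measure, with $1<p<\infty$ and $p\ne2$. There, every proper closed convex set with nonempty interior that contains its dual averages is stable under multiplication by measurable functions with values in $[0,1]$. It also lies between two balls centred at the origin whose radii have ratio at most $16^{1/s}(s-1)/(s-2)$, where $s=\max\{p,p/(p-1)\}$. For solid sets the optimal ratio is $4^{1/s}(s-1)/(s-2)$. Consequently, a $\varphi$-nonexpansive self-mapping of such a space is the identity if its fixed point set is unbounded and has nonempty interior.

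**Key words:** Duality mapping, $\varphi$-nonexpansive mapping, fixed point set, retraction, convex body, Lebesgue space

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $J:E\to E^*$ be its normalized duality mapping. The Lyapunov functional of $E$ is
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $T:E\to E$, with fixed point set $F(T)$, is called *$\varphi$-nonexpansive* if $\varphi(Tx,Ty)\le\varphi(x,y)$ for all $x,y\in E$.

Iterative methods built on $\varphi$ replace convex combinations by the *dual averages*
$$J^{-1}\big(\alpha Jx+(1-\alpha)Jy\big),\qquad 0<\alpha<1. \tag{1.1}$$
In 2020, Oyewole, Mewomo, Jolaoso and Khan [18] proposed an extragradient algorithm for a split equilibrium and fixed point problem over a closed convex set $C$. Each iteration ends with
$$x^{k+1}=J^{-1}\big(\alpha_kJu+(1-\alpha_k)Jw^k\big),$$
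where $u\in C$ is fixed. No projection follows. The next iteration nevertheless evaluates at $x^{k+1}$ a bifunction that is given only on $C\times C$. So even when $w^k\in C$, the method relies on $C$ containing the dual averages of its points. In a Hilbert space every convex set does. This leads to the following question.

*Which closed convex sets, in particular in $L_p$, contain their dual averages?*

These are the closed convex sets $C$ for which $JC$ is also convex (Lemma 2.3). We call them *doubly convex*.

Convexity of $JC$ is a familiar hypothesis. Kohsaka and Takahashi [14] proved that a closed set is a sunny generalized nonexpansive retract exactly when $JC$ is closed and convex. The linesearch method of Jouymandi and Moradlou [12], on which [18] builds, applies such a retraction to a convex set. The corresponding condition for Bregman distances governs right projections [5, 15], and it continues to appear in hybrid methods [20].

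The closest structural results that we know concern subspaces and cones. Calvert [8] showed that a closed subspace has linear image under $J$ exactly when it is the range of a contractive linear projection. Such projections on $L_p$ were described by Ando [3]. Honda, Takahashi and Yao [10] related convexity of $JC$ to nonexpansive retractions onto cones and half-spaces. We have found no structure theorem for general sets with nonempty interior.

The question is tied to the $\varphi$-nonexpansive mappings recalled in [18]. By the arguments of [16] and [11], their fixed point sets are doubly convex. The known retractions give no converse. The generalized projection [1] and the sunny generalized nonexpansive retraction are each guaranteed to decrease $\varphi$ only in one argument, and only when the other argument lies in $C$. For mappings that are nonexpansive in norm, Bruck [6] showed that nonempty fixed point sets in $E$ are nonexpansive retracts. He also showed [7] that, in dimension at least three, only Hilbert spaces have a bounded smooth convex body as such a retract.

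In this paper we prove two theorems.

1. A closed subset of $E$ with the origin in its interior is doubly convex if and only if it is the fixed point set of a $\varphi$-nonexpansive mapping. It is then also the range of a $\varphi$-nonexpansive retraction (Theorem 3.7).
2. In $L_p$ over an atomless $\sigma$-finite measure, $p\ne2$, a proper doubly convex set with nonempty interior is stable under multipliers with values in $[0,1]$. It is also comparable to a ball about the origin, with a constant depending only on $p$. We find the best constant for solid sets. Analogous conclusions hold in $\ell_p$ and $\ell_p^n$, $n\ge2$, when the origin is assumed to be an interior point (Theorem 3.8).

For instance, in $L_4[0,1]$ every proper doubly convex set with nonempty interior lies between two balls about the origin of radii $r$ and $3r$. No half-space of this space, and no ball with another centre, contains its dual averages.

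The retraction in the first theorem is a limit of mirror descent paths [17]. To compare two such paths we add two variational inequalities. This idea is taken from the theory of gradient flows [2]; see [4] for general costs.

## 2. Preliminaries

We write $B_r$ for the closed ball of radius $r$ about the origin. A *body* is a closed convex set with nonempty interior.

The following facts can be found in [1, 9]. The mapping $J$ is a norm-preserving bijection with $J(tx)=tJx$ for $t\in\mathbb R$. Its inverse is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets. The Fréchet derivatives of $\frac12\|\cdot\|^2$ on $E$ and on $E^*$ are $J$ and $J^{-1}$. Moreover $\varphi\ge0$, and $\varphi(x,y)=0$ only if $x=y$. In particular, $C$ is a doubly convex body in $E$ if and only if $JC$ is one in $E^*$.

**Lemma 2.1** [13] *If $\{x^k\}$ and $\{y^k\}$ are bounded in $E$ and $\varphi(x^k,y^k)\to0$, then $\|x^k-y^k\|\to0$.*

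**Lemma 2.2** [19] *If $\nu$ is a finite atomless measure on $\Omega$, there is an increasing family of measurable sets $A_t$, $0\le t\le1$, with $A_0=\emptyset$, $A_1=\Omega$ and $\nu(A_t)=t\,\nu(\Omega)$.*

**Lemma 2.3** *Fix $\alpha\in(0,1)$. A closed convex set $C$ contains the point (1.1) for all $x,y\in C$ if and only if it is doubly convex.*

**Proof** Sufficiency is clear. Suppose that the closed set $JC$ is not convex. Then some nondegenerate segment meets $JC$ exactly in its endpoints $Jx$ and $Jy$. The point (1.1) is not in $C$. $\square$

The next lemma combines arguments from [16] and [11].

**Lemma 2.4** *If $T:E\to E$ is $\varphi$-nonexpansive, then $F(T)$ is closed, and $F(T)$ and $JF(T)$ are convex.*

**Proof** A point $z$ is fixed if and only if $\varphi(z,Tx)\le\varphi(z,x)$ for all $x$; for sufficiency take $x=z$. Likewise, $z$ is fixed if and only if $\varphi(Tx,z)\le\varphi(x,z)$ for all $x$. The first inequalities are continuous and affine in $z$, and the second are affine in $Jz$. $\square$

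Let $C$ be doubly convex with $B_r\subset C$ for some $r>0$. We denote by $g$ and $\tilde g$ the Minkowski functionals of $C$ and $JC$. Both are sublinear and $1/r$-Lipschitz, and $C=\{g\le1\}$. Since $J$ is homogeneous,
$$\tilde g(Jx)=g(x),\qquad x\in E. \tag{2.1}$$

Now let $(\Omega,\mu)$ be a $\sigma$-finite measure space with $\dim L_p(\mu)\ge2$. Here $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$. Writing $y^{\langle t\rangle}=|y|^t\operatorname{sgn}y$, we have for nonzero $y\in L_p$ and $\eta\in L_q$
$$Jy=\|y\|^{2-p}y^{\langle p-1\rangle},\qquad J^{-1}\eta=\|\eta\|^{2-q}\eta^{\langle q-1\rangle}. \tag{2.2}$$
A *multiplier* is a measurable function $m:\Omega\to[0,1]$. A set $C\subset L_p$ is *solid* if $y\in C$ and $|z|\le|y|$ imply $z\in C$. We put
$$s=\max\{p,q\},\qquad \kappa=4^{1/s}\,\frac{s-1}{s-2}.$$
For $p>2$ this reads $\kappa=4^{1/p}/(2-q)$.

For a body $C\subset L_p(\mu)$ we shall use the following condition.

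**Assumption H:** Either $\mu$ is atomless, or $0\in\operatorname{int}C$.

## 3. Main result

We first construct the retraction in a general space $E$. We then study doubly convex bodies in $L_p$, and finally state the main theorems.

Let $C\subset E$ be doubly convex with $B_r\subset C$, and put $\ell=1/r$. The functions
$$\psi=\max\{g-1,0\},\qquad\tilde\psi=\max\{\tilde g-1,0\}$$
are convex and $\ell$-Lipschitz, and $\tilde\psi\circ J=\psi$ by (2.1). For each $x\in E$ fix subgradients
$$\xi(x)\in\partial\psi(x)\subset E^*,\qquad w(x)\in\partial\tilde\psi(Jx)\subset E,$$
taking both to be $0$ when $x\in C$. Their norms are at most $\ell$.

**Algorithm 3.1** Let $x\in E$ and $\tau,\sigma>0$.

**Step I:** Put $a^0=x$ and $a^{k+1}=a^k-\tau w(a^k)$. Define
$$a_\tau(t,x)=a^k-(t-k\tau)w(a^k),\qquad k\tau\le t\le(k+1)\tau .$$

**Step II:** Put $b^0=x$ and $b^{k+1}=J^{-1}(Jb^k-\sigma\xi(b^k))$. Define
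$$b_\sigma(t,x)=J^{-1}\big(Jb^k-(t-k\sigma)\xi(b^k)\big),\qquad k\sigma\le t\le(k+1)\sigma .$$

**Step III:** Set $Rx=\lim_{\sigma\to0}b_\sigma(\|x\|^2+1,x)$.

Step I serves only to analyse Step II.

**Lemma 3.2** *For all $x,y\in E$ and $t_0\ge0$,*
$$\limsup_{\tau,\sigma\to0}\varphi\big(a_\tau(t_0,x),b_\sigma(t_0,y)\big)\le\varphi(x,y).$$

**Proof** For $0\le t\le t_0$ write $a=a_\tau(t,x)$ and $b=b_\sigma(t,y)$. Let $\bar a$ and $\bar b$ be the last nodes of the two paths before time $t$. All these points lie in the ball of radius $\max\{\|x\|,\|y\|\}+\ell t_0$, and
$$\|a-\bar a\|\le\ell\tau,\qquad\|Jb-J\bar b\|\le\ell\sigma .$$
The paths $a$ and $Jb$ are piecewise affine, and $\varphi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|Jb\|^2$. Hence, except at finitely many times,
$$\frac12\frac{d}{dt}\varphi(a,b)=\langle w(\bar a),Jb-Ja\rangle+\langle a-b,\xi(\bar b)\rangle .$$
The subgradient inequalities for $\tilde\psi$ and $\psi$, together with the Lipschitz bounds, give
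$$\langle w(\bar a),Jb-Ja\rangle\le\psi(b)-\psi(a)+2\ell\|Ja-J\bar a\|,$$
$$\langle a-b,\xi(\bar b)\rangle\le\psi(a)-\psi(b)+2\ell\|b-\bar b\|.$$
When we add these, the values of $\psi$ cancel. The remaining terms tend to $0$ as $\tau,\sigma\to0$, uniformly in $t$, because $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Integration over $[0,t_0]$ completes the proof. $\square$

**Proposition 3.3** *The limit in Step III exists in norm, and $R$ is a $\varphi$-nonexpansive retraction of $E$ onto $C$.*

**Proof** Lemma 3.2 with $y=x$ and Lemma 2.1 show that $\|a_\tau(t,x)-b_\sigma(t,x)\|\to0$ as $\tau$ and $\sigma$ tend to $0$ independently. Both families are therefore Cauchy and have a common limit $S_tx$. By Lemma 3.2 and the continuity of $\varphi$,
$$\varphi(S_tx,S_ty)\le\varphi(x,y),\qquad t\ge0. \tag{3.1}$$
If $x\in C$, both paths are constant, so $Rx=x$.

Fix $x\in E$ and put $t_0=\|x\|^2+1$. Use the notation of the previous proof, with $y=x$. For all small $\sigma$ we have $\ell\|b-\bar b\|\le\frac12$ on $[0,t_0]$.

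Suppose that no node $b^k$ with $k\sigma\le t_0$ lies in $C$. Outside $C$ we have $\partial\psi=\partial g$, so $\langle\bar b,\xi(\bar b)\rangle=g(\bar b)>1$ by positive homogeneity. Hence
$$\frac{d}{dt}\|b\|^2=-2\langle b,\xi(\bar b)\rangle\le-2+2\ell\|b-\bar b\|\le-1$$
almost everywhere on $[0,t_0]$. This gives $\|b_\sigma(t_0,x)\|^2\le-1$, which is impossible.

Thus some node lies in $C$ by time $t_0$, and from then on the path is constant. It follows that $S_tx=Rx\in C$ for all $t\ge t_0$. Taking $t$ large in (3.1) shows that $R$ is $\varphi$-nonexpansive. $\square$

We turn to $L_p(\mu)$. The next lemma uses the fact that, for $p>2$, the derivative of $J$ at a function degenerates on the zero set of that function.

**Lemma 3.4** *Let $p>2$, and let $C\subset L_p(\mu)$ be a doubly convex body satisfying Assumption H. Let $D$ be a measurable set on which some point $z\in\operatorname{int}C$ vanishes, and put $Py=y1_{\Omega\setminus D}$. Then $P(\operatorname{int}C)\subset\operatorname{int}C$ and $PC\subset C$.*

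**Proof** Let $X$ be the range of $P$ and $O=P(\operatorname{int}C)$. The set $O$ is convex, is open in $X$, and contains $z$.

It suffices to prove that $O\subset C$. Indeed, the segment from $z$ to a point of $O$ can then be prolonged within $C$, so that point is interior to $C$. The inclusion $PC\subset C$ follows by taking closures.

Suppose that $y'\in O\setminus C$. The segment $[z,y']\subset O$ meets the boundary $\partial C$ at a point $b'$. We first claim that there are points
$$b\in O\cap\partial C,\quad z_1\in\operatorname{int}C\quad\text{with}\quad z_1=0\ \text{ a.e. on }\{b=0\}. \tag{3.2}$$
If $0\in\operatorname{int}C$, take $b=b'$ and $z_1=0$.

Otherwise $\mu$ is atomless. Choose $\varepsilon>0$ such that every point of $X$ within $3\varepsilon$ of $b'$ lies in $O$. On the segment choose $z_1\in\operatorname{int}C$ and $y_1\notin C$, both at distance less than $\varepsilon$ from $b'$. After adding to $y_1$ a small multiple of $z_11_{\{y_1=0\}}$, we may also assume that $z_1=0$ wherever $y_1=0$.

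Apply Lemma 2.2 to the measure $|y_1-z_1|^p\,d\mu$. The path
$$t\mapsto y_11_{A_t}+z_11_{\Omega\setminus A_t}$$
is continuous in $X$ and stays within $2\varepsilon$ of $z_1$, so it lies in $O$. It runs from $z_1$ to $y_1$, and therefore meets $\partial C$ at some point $b$. Wherever $b$ vanishes, $z_1$ or $y_1$ vanishes. This proves (3.2). Note that $b\ne0$, since otherwise $b=z_1$ would be an interior point.

Now $Jb$ is a boundary point of the body $JC$. Hence there is a nonzero $w\in L_p$ such that
$$\langle w,Jx\rangle\le\langle w,Jb\rangle\quad(x\in C),\qquad\langle w,Jz_1\rangle<\langle w,Jb\rangle. \tag{3.3}$$
Since $p>2$, formula (2.2) and dominated convergence give, for every $h\in L_p$,
$$\frac{d}{dt}\Big|_{t=0}\langle w,J(b+th)\rangle=\langle h,\xi\rangle,$$
where
$$\xi=\|b\|^{2-p}|b|^{p-2}\big((p-1)w-(p-2)cb\big)\in L_q,\qquad c=\|b\|^{-p}\int b^{\langle p-1\rangle}w\,d\mu .$$
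Take $h=x-b$ with $x\in C$. By (3.3) and the convexity of $C$,
$$\langle x,\xi\rangle\le\langle b,\xi\rangle,\qquad x\in C. \tag{3.4}$$

We check that $\xi\ne0$. The Cauchy–Schwarz inequality gives $c^2\|b\|^p\le\int|b|^{p-2}w^2\,d\mu$, and so
$$\langle w,\xi\rangle\ge\|b\|^{2-p}\int|b|^{p-2}w^2\,d\mu .$$
If $\xi=0$, then $wb=0$ a.e., and hence $wz_1=0$ a.e. by (3.2). Both sides of the strict inequality in (3.3) would then vanish. So $\xi\ne0$, and (3.4) is strict for $x\in\operatorname{int}C$.

Finally, $b=Px$ for some $x\in\operatorname{int}C$. The function $\xi$ vanishes on $D$ because $b$ does. Therefore $\langle x,\xi\rangle=\langle b,\xi\rangle$, a contradiction. $\square$

**Proposition 3.5** *Let $p\neq2$, and let $C\subset L_p(\mu)$ be a doubly convex body satisfying Assumption H. Then $0\in\operatorname{int}C$, and $mC\subset C$ for every multiplier $m$.*

**Proof** **Case 1:** $p>2$. There is a finite measurable partition $\Omega_1,\dots,\Omega_n$ of $\Omega$ such that Lemma 3.4 applies to every measurable subset of each $\Omega_i$. If $0\in\operatorname{int}C$, take $n=1$. If $\mu$ is atomless, fix $z\in\operatorname{int}C$ and use Lemma 2.2 to make every $\|z1_{\Omega_i}\|$ smaller than the distance from $z$ to the complement of $C$. Then $z1_{\Omega\setminus D}\in\operatorname{int}C$ whenever $D\subset\Omega_i$.

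For a measurable set $D$, the indicator $1_{\Omega\setminus D}$ is the product of the indicators $1_{\Omega\setminus(D\cap\Omega_i)}$. So multiplication by any indicator preserves both $C$ and $\operatorname{int}C$. The choice $D=\Omega$ gives $0\in\operatorname{int}C$. Every multiplier is a uniform limit of convex combinations of indicators, and hence $mC\subset C$.

**Case 2:** $p<2$. Case 1 applies to $JC\subset L_q$, so $0\in\operatorname{int}C$. Let $y\in C$ with $my\ne0$. By (2.2),
$$J(my)=\Big(\frac{\|my\|}{\|y\|}\Big)^{2-p}m^{p-1}\,Jy .$$
The factor in front of $Jy$ is a multiplier. Thus $J(my)\in JC$, that is, $my\in C$. $\square$

In terms of the Minkowski functional, Proposition 3.5 says that
$$g(my)\le g(y)\quad\text{for every }y\in L_p\text{ and every multiplier }m. \tag{3.5}$$

**Lemma 3.6** *Let $p>2$, and let $C$ be as in Proposition 3.5. If $v,z\in L_p$ are unit vectors with $vz\ge0$ a.e., then $g(v)\le\kappa\,g(z)$.*

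**Proof** Let $y$ equal $v$ where $|v|\ge|z|$, and $z$ elsewhere. Then $v=my$ for some multiplier $m$, and $yz\ge z^2$. Consequently,
$$g(y)\ge g(v),\qquad\|y\|^2\le4^{1/p},\qquad\langle y,Jz\rangle\ge1. \tag{3.6}$$
Put $\eta_t=Jy+tJz$ for $t\ge0$. Since $Jy$ and $Jz$ never have opposite signs, $\eta_0^{\langle q-1\rangle}$ is the product of $\eta_t^{\langle q-1\rangle}$ and a multiplier. By the sublinearity of $\tilde g$ and by (2.1), (2.2) and (3.5),
$$g(y)+t\,g(z)\ge\tilde g(\eta_t)=\|\eta_t\|^{2-q}g\big(\eta_t^{\langle q-1\rangle}\big)\ge\|\eta_t\|^{2-q}g\big(\eta_0^{\langle q-1\rangle}\big)=\Big(\frac{\|\eta_t\|}{\|\eta_0\|}\Big)^{2-q}g(y).$$
The two ends agree at $t=0$, where $\|\eta_t\|$ has derivative $\langle y,Jz\rangle/\|y\|$. Comparing right derivatives and using (3.6), we obtain
$$g(z)\ge(2-q)\,\frac{\langle y,Jz\rangle}{\|y\|^2}\,g(y)\ge(2-q)\,4^{-1/p}g(v)=\frac{g(v)}{\kappa}.\qquad\square$$

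We can now state the main theorems.

**Theorem 3.7** *Let $E$ be a uniformly convex and uniformly smooth Banach space, and let $C\subset E$ be closed with $0\in\operatorname{int}C$. The following are equivalent:*

*(i) $C$ is doubly convex;*

*(ii) $C=F(T)$ for some $\varphi$-nonexpansive mapping $T:E\to E$;*

*(iii) there is a $\varphi$-nonexpansive retraction of $E$ onto $C$.*

**Proof** Proposition 3.3 shows that (i) implies (iii). Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2.4. $\square$

**Theorem 3.8** *Let $1<p<\infty$, $p\ne2$, and let $\mu$ be $\sigma$-finite with $\dim L_p(\mu)\ge2$. Let $C\ne L_p(\mu)$ be a doubly convex body, and suppose that $\mu$ is atomless or that $0\in\operatorname{int}C$. Then $mC\subset C$ for every multiplier $m$, and there is $r>0$ such that*
$$B_r\subset C\subset B_{Kr}.$$
*Here one may take*

*(a) $K=\kappa$ if $C$ is solid;*

*(b) $K=4^{1/s}\kappa$ if $\mu$ is atomless;*

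*(c) $K=4^{1/s}\kappa^2$ in every case.*

*The constant in (a) is optimal in each of these spaces.*

**Proof** The first assertion is Proposition 3.5, which also gives $0\in\operatorname{int}C$. It is enough to show that
$$g(v)\le K\,g(z)\quad\text{for all unit vectors }v,z. \tag{3.7}$$
Indeed, the supremum $M$ of $g$ on the unit sphere is finite, and it is positive because $C\ne L_p$. Then (3.7) gives the inclusions with $r=1/M$.

By (2.1), inequality (3.7) for $g$ is equivalent to the same inequality for $\tilde g$. If $C$ is solid, then $g(|y|)=g(y)$. This identity passes to $\tilde g$, since $J|y|=|Jy|$. We may therefore assume that $p>2$.

For (a), apply Lemma 3.6 to $|v|$ and $|z|$.

For (b) and (c), let $\Omega=\Omega_1\cup\Omega_2$ be a partition into sets of positive measure. Let $M_i$ be the supremum of $g$ over the unit vectors supported in $\Omega_i$. For a unit vector $v$ write $v1_{\Omega_i}=\lambda_iv_i$, where $\lambda_i\ge0$ and $v_i$ is a unit vector supported in $\Omega_i$. Then $\lambda_1^p+\lambda_2^p=1$ and
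$$Jv=\lambda_1^{p-1}Jv_1+\lambda_2^{p-1}Jv_2 .$$
The sublinearity of $\tilde g$ and Hölder's inequality yield
$$g(v)\le(\lambda_1^{p-1}+\lambda_2^{p-1})\max\{M_1,M_2\}\le2^{1/p}\max\{M_1,M_2\}. \tag{3.8}$$

Let $z$ be a unit vector, and label the sets so that $\|z1_{\Omega_1}\|^p\ge\frac12$. Lemma 3.6 applies to unit vectors with disjoint supports. Together with (3.5), it gives
$$M_2\le\kappa\,\frac{g(z1_{\Omega_1})}{\|z1_{\Omega_1}\|}\le2^{1/p}\kappa\,g(z). \tag{3.9}$$
Lemma 3.6 also gives $M_1\le\kappa M_2$. As $\kappa>1$, (3.8) and (3.9) prove (c).

If $\mu$ is atomless, choose the partition so that $\|z1_{\Omega_1}\|^p=\frac12$. Then (3.9) holds for $M_1$ as well, and (3.8) proves (b).

The optimality of (a) is shown in Example 4.1. $\square$

**Corollary 3.9** *Let $E=L_p(\mu)$, where $1<p<\infty$, $p\ne2$, and $\mu$ is nonzero, $\sigma$-finite and atomless. Put $K=16^{1/s}(s-1)/(s-2)$.*

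*(i) Conditions (i)–(iii) of Theorem 3.7 are equivalent for every closed set with nonempty interior.*

*(ii) Suppose that a $\varphi$-nonexpansive mapping $T:E\to E$ fixes every point of a nonempty open set, and let $x\in F(T)$. Then $T$ fixes $mx$ for every multiplier $m$, and it fixes every $y$ with $\|y\|\le\|x\|/K$. If $F(T)$ is unbounded, then $T$ is the identity.*

*(iii) Let $C\ne E$ be a body that is unbounded, or does not have $0$ as an interior point, or is a ball whose centre is not $0$. Then for every $\alpha\in(0,1)$ there are $x,y\in C$ whose dual average (1.1) lies outside $C$.*

**Proof** By Lemma 2.4 and Proposition 3.5, each of the three conditions forces $0\in\operatorname{int}C$. So (i) follows from Theorem 3.7. Part (ii) is trivial if $F(T)=E$, and otherwise follows from Lemma 2.4 and Theorem 3.8(b).

For (iii), by Lemma 2.3 we must show that $C$ is not doubly convex. In the first two cases this follows from Theorem 3.8. Let $C$ be the ball with centre $x\ne0$ and radius $\rho$. Choose a measurable set $D$ with $x1_D\ne0$ and $\mu(\Omega\setminus D)>0$. Choose $h$ of norm $\rho$ vanishing on $D$. Then $x+h\in C$, but
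$$\|(x+h)1_{\Omega\setminus D}-x\|^p=\rho^p+\|x1_D\|^p>\rho^p .$$
Thus $C$ is not stable under multipliers. $\square$

**Remark 3.10** All three constants in Theorem 3.8 tend to $1$ as $p\to1$ or $p\to\infty$. As $p\to2$, those in (a) and (b) grow like $1/|p-2|$, and Example 4.1 shows that this growth is necessary. At $p=2$ every closed convex set is doubly convex.

## 4. Examples

In this section we show that the constant $\kappa$ is attained and that the hypotheses of our theorems cannot be omitted.

**Example 4.1** Let $p>2$, and partition $\Omega$ into sets $\Omega_1,\Omega_2$ of positive measure. For $a,b\ge0$ define
$$N(a,b)=\begin{cases}b,&a\le b,\\[2pt] 4^{-1/p}(a^p+b^p)^{(2-p)/p}\big((2-q)a^{p-1}+qb^{p-1}\big),&a>b.\end{cases}$$
Put
$$C=\{y\in L_p:\ N(\|y1_{\Omega_1}\|,\|y1_{\Omega_2}\|)\le1\}.$$
By (2.2), $JC$ is the set of all $\eta\in L_q$ with $\tilde N(\|\eta1_{\Omega_1}\|,\|\eta1_{\Omega_2}\|)\le1$, where
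$$\tilde N(a,b)=\begin{cases}(a^q+b^q)^{(2-q)/q}\,b^{q-1},&a\le b,\\[2pt] 4^{-1/p}\big((2-q)a+qb\big),&a>b.\end{cases}$$
Both functions are continuous and positively homogeneous. We show that they are convex and nondecreasing in each variable. For convexity it suffices to consider $n(t)=N(1,t)$ and $\tilde n(t)=\tilde N(t,1)$ on $[0,\infty)$.

For $0<t<1$, differentiation gives
$$n'(t)=4^{-1/p}(1+t^p)^{2/p-2}\Big(pt^{p-2}-\frac{(p-2)^2}{p-1}t^{p-1}+qt^{2p-2}\Big),$$
$$n''(t)=4^{-1/p}(p-2)\,t^{p-3}(1+t^p)^{2/p-3}(1-t^p)\big(p-(p-2)t\big)>0 .$$
Thus $n'$ increases from $0$ to $1$ on $(0,1)$, while $n(t)=t$ for $t\ge1$. So $N$ is convex and nondecreasing in $b$. For $b>0$, the convex function $N(\cdot,b)$ is constant on $[0,b]$. Hence $N$ is also nondecreasing in $a$.

Next, for $0<t<1$,
$$\tilde n'(t)=(2-q)\Big(\frac{t^q}{(1+t^q)^2}\Big)^{1/p}.$$
This increases to $(2-q)4^{-1/p}$, which is the slope of $\tilde n$ for $t>1$. So $\tilde N$ is convex, and its monotonicity is clear from the formula.

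It follows that $C$ is a solid doubly convex body. Since $N(0,1)=1$ and $N(1,0)=1/\kappa$, its boundary contains points of norm $1$ and points of norm $\kappa$. The inclusions $B_r\subset C\subset B_{Kr}$ therefore force $K\ge\kappa$. The set $JC$ gives the same conclusion for the conjugate exponent.

By Theorem 3.7, these extremal bodies are ranges of $\varphi$-nonexpansive retractions.

**Example 4.2** Suppose that $\mu$ has an atom $A$. The half-space $C=\{y:y\ge0\text{ on }A\}$ is doubly convex, because $J$ preserves signs. It is an unbounded proper body with $0$ on its boundary. So Assumption H cannot be dropped from Theorem 3.8 for any measure with an atom.

**Example 4.3** Let $p\ne2$, and let $X$ be the subspace of $L_p[0,1]$ consisting of the functions that vanish on $[0,\frac12]$. Changing the sign of a function on $[0,\frac12]$ preserves $\varphi$, and this mapping has fixed point set $X$. Thus $X$ is doubly convex, proper and unbounded, so Theorem 3.8 needs an interior point.

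Moreover, there is no $\varphi$-nonexpansive retraction $R$ onto $X$. To see this, let $x=a+h$, where $a\in X$, $h$ is supported in $[0,\frac12]$, and both are nonzero. For $z\in X$ we would have $\varphi(Rx,tz)\le\varphi(x,tz)$ for all real $t$. This forces $\langle Rx-x,Jz\rangle=0$ for all $z\in X$, and hence $Rx=a$.

Then $\varphi(ta,a)\le\varphi(ta,x)$ for all real $t$, which forces $\langle a,Jx\rangle=\|a\|^2$. By (2.2) this means $\|x\|^{2-p}=\|a\|^{2-p}$, which is false.

So the hypothesis on the interior cannot be omitted from Theorem 3.7. In particular, Bruck's theorem that fixed point sets are retracts does not carry over to $\varphi$-nonexpansive mappings in general.

## 5. Conclusion

We studied the closed convex sets that contain their dual averages. In uniformly convex and uniformly smooth spaces, those with the origin in their interior are exactly the $\varphi$-nonexpansive retracts with the origin in their interior. In $L_p$ over an atomless $\sigma$-finite measure, $p\ne2$, every proper one with nonempty interior is stable under multipliers and uniformly comparable to a ball about the origin. For other bodies in these spaces, such as half-spaces and balls with another centre, a dual averaging step like that of [18] can leave the feasible set unless it is followed by a projection.

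Two matters remain open. We have not described the doubly convex sets with empty interior. For bodies that are not solid, we know only that the best constant in the atomless case lies between $\kappa$ and $4^{1/s}\kappa$, a gap of a factor less than $2$.
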